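# Freezing the Regular Part of the Feedback in Singular Infinite Horizon Quadratic Control: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite horizon linear-quadratic problem with a known square integrable disturbance is studied, in which only some control coordinates (the regular ones) are penalized. The system is assumed to be stabilizable and to have no mode on the imaginary axis that is unobservable in the cost. When the remaining (singular) coordinates receive a small weight $\varepsilon^2$, the regular block of the optimal feedback converges as $\varepsilon\to0$. We ask whether this block can be frozen at its limit while the singular block is left unchanged. A necessary and sufficient condition is obtained for the frozen controls to form a minimizing sequence for all initial states and disturbances. It is a Hurwitz test at the imaginary invariant zeros of the singular channel, so a high order of singularity is never an obstacle. For a zero with a single Jordan chain of length $m$, the test reads $\chi<\chi_m$. Here $\chi$ measures the action of the regular coordinates on the zero, and $\chi_1=\chi_2=\infty$, $\chi_3=3$, $\chi_4=\sqrt2$, $\chi_m\to1$. In a four-dimensional example, deleting a gain that tends to zero destabilizes the closed loop for all small $\varepsilon$. Nevertheless, some fixed regular feedback, with a gain arbitrarily close to the limit gain, can always be completed to a minimizing sequence by redesigning the singular block.

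## 1 Introduction

This paper deals with a time-invariant linear system driven by a control and a known disturbance. The infinite horizon quadratic cost penalizes only a part of the control. The penalized coordinates are called regular, and the others singular. Such a problem need not have an optimal control, so one looks for the infimum and for a minimizing sequence of state feedbacks.

Three lines of earlier work are relevant. The first describes the infimum and the impulsive optimal controls through the structure of the system [8, 14, 17]. The second gives the control a small weight and lets this weight tend to zero. In this cheap control theory, the limit cost was studied in [1], singularities of arbitrary order in [12], and the Butterworth patterns of the fast closed-loop poles in [15]. Trentelman [16] proved continuity of the optimal cost for monotone continuous families of weights, and studied the limits of optimal inputs and trajectories. The third line concerns partial cheap control, where only the singular coordinates receive the small weight. It goes back to O'Reilly [11]. Glizer and Kelis applied it to problems with known disturbances [4], and to games and $H_\infty$ problems [3, 5]. Their analysis uses a positive definite weight of the fast state variable. A semi-definite weight was treated recently, for a finite horizon cheap control game, in [6].

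Our question comes from the second minimizing sequence of [4]. There, the regular block of the feedback is replaced by its pointwise limit, and this limit is interpreted as the regular part of the optimal feedback. The replacement is justified for a singularity of the first order, under a detectability condition that excludes invariant zeros in the closed right half-plane. *When is such a replacement legitimate in general?*

Convergence theorems do not decide this, because the stability margin of the regularized loop may vanish together with the discarded gain. The gain margin of quadratic regulators [13] does not decide it either. That margin permits reducing the gain of a loop by less than one half, whereas here a correcting loop is opened completely. We know of no earlier treatment of the general question.

We answer it under the sole assumption that the regularized Riccati equation has a stabilizing solution. The order of singularity is arbitrary, and the system need not be invertible from either side. The limit of the regular block always exists, and every minimizing sequence obeys it asymptotically (Lemma 2). If the singular block is kept, the limit may be substituted, for all initial states and all $L^2$ disturbances, exactly when finitely many rational functions attached to the imaginary zeros do not vanish in the closed right half-plane (Theorem 8). Theorem 11 gives numerical thresholds. These are always sufficient, and they are necessary when each imaginary zero has either one Jordan chain or only chains of length at most two. Theorem 14 shows what can be achieved when the singular block is redesigned.

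Section 2 formulates the problem, and Section 3 transforms it. Section 4 contains the asymptotic analysis. The main results are in Section 5, followed by two examples in Section 6 and by remarks in Section 7. Three technical proofs are deferred to the appendices.

## 2 Problem Statement

### 2.1 Control problem and main assumptions

The dynamics and the cost functional are

$$\dot z=Az+B_1u_1+B_2u_2+f(t),\qquad t\ge0,\qquad z(0)=z_0, \tag{1}$$

$$J(u)=\int_0^{\infty}\big(|Cz|^2+|u_1|^2\big)\,dt. \tag{2}$$

Here $z\in\mathbb R^n$, $u_1\in\mathbb R^q$, $u_2\in\mathbb R^{r-q}$, $1\le q<r$, and $f\in L^2[0,\infty)$ is known. We put $u=\mathrm{col}(u_1,u_2)$ and $B=(B_1,B_2)$. A weight $G>0$ of $u_1$ is covered by replacing $B_1$ with $B_1G^{-1/2}$.

The following assumptions are in force in every statement below:

**(A1)** the pair $(A,B)$ is stabilizable;

**(A2)** the pair $(C,A)$ has no unobservable eigenvalue on the imaginary axis.

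We fix a matrix $F$ for which $A+BF$ is Hurwitz. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|\cdot\|$ the norm of $L^2[0,\infty)$. The superscript $H$ is conjugate transposition, and $R^\sim(s)=R(-s)^T$ for a real rational matrix $R$.

**Definition 1.** A pair $(z,u)$ satisfying (1) is *admissible* if $z,u\in L^2$. The infimum of $J$ over such pairs is denoted by $J^*$. A feedback $u(z,t)$ is admissible if it generates a unique pair and this pair is admissible. A sequence of feedbacks is *minimizing* if all but finitely many of them are admissible and their costs tend to $J^*$.

For an admissible pair $\dot z\in L^2$, so $z(t)\to0$ as $t\to\infty$.

### 2.2 Partial cheap control problem

Let $J_\varepsilon(u)=J(u)+\varepsilon^2\|u_2\|^2$ and $S_\varepsilon=B_1B_1^T+\varepsilon^{-2}B_2B_2^T$, where $\varepsilon>0$. Conditions (A1), (A2) are necessary and sufficient for the equation

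$$PA+A^TP-PS_\varepsilon P+C^TC=0 \tag{3}$$

to have a solution $P_\varepsilon\ge0$ such that $A_\varepsilon=A-S_\varepsilon P_\varepsilon$ is Hurwitz [18, Chapter 13]. The feedback $u_\varepsilon^*$ minimizing $J_\varepsilon$ has the blocks

$$u^*_{\varepsilon,1}(z,t)=-B_1^T\big(P_\varepsilon z+h_\varepsilon(t)\big),\qquad u^*_{\varepsilon,2}(z,t)=-\varepsilon^{-2}B_2^T\big(P_\varepsilon z+h_\varepsilon(t)\big), \tag{4}$$

$$h_\varepsilon(t)=\int_0^\infty\exp(A_\varepsilon^T\tau)P_\varepsilon f(t+\tau)\,d\tau. \tag{5}$$

Indeed, completing squares gives, for every admissible pair,

$$J_\varepsilon(u)=J_\varepsilon^*+\|u_1-u^*_{\varepsilon,1}(z,\cdot)\|^2+\varepsilon^2\|u_2-u^*_{\varepsilon,2}(z,\cdot)\|^2, \tag{6}$$

where $J_\varepsilon^*$ is the optimal value.

Since $J^*\le J(u_\varepsilon^*)\le J^*_\varepsilon\le J(u)+\varepsilon^2\|u_2\|^2$ for every admissible pair, $J^*_\varepsilon$ decreases to $J^*$ as $\varepsilon\downarrow0$. For $f=0$ we have $J_\varepsilon^*=z_0^TP_\varepsilon z_0$. Hence $P_\varepsilon$ decreases to a matrix $P_0\ge0$.

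The outputs $\xi=\mathrm{col}(Cz,u_1)$ of admissible pairs form an affine subspace of $L^2$. If $\xi^*$ is the point of least norm in its closure, then

$$J(u)-J^*=\|\xi-\xi^*\|^2. \tag{7}$$

In particular, the outputs generated by $u_\varepsilon^*$ converge in $L^2$.

### 2.3 The frozen control

**Lemma 2.** *As $\varepsilon\to0$, the functions $h_\varepsilon$ converge uniformly to a function $h_0$. Thus $u^*_{\varepsilon,1}$ converges pointwise to*

$$u_1^*(z,t)=-B_1^T\big(P_0z+h_0(t)\big). \tag{8}$$

*Every admissible pair satisfies*

$$\|u_1-u_1^*(z,\cdot)\|^2\le J(u)-J^*. \tag{9}$$

*Moreover, $B_1^Th_0\in L^2$, and $h_0=0$ if $P_0f=0$.*

**Proof.** Take the optimal pair for $f=0$, and put $\psi=P_\varepsilon z=P_\varepsilon\exp(A_\varepsilon t)z_0$. By (3) and (4),

$$\dot\psi=-(A+BF)^T\psi-F^T\mathrm{col}(u_1,\varepsilon^2u_2)-C^TCz.$$

The forcing term converges in $L^2$, by (7) and the boundedness of $\varepsilon\|u_2\|$. Since $A+BF$ is Hurwitz, the unique $L^2$ solution $\psi$ converges as well. Hence the kernel in (5) converges in $L^2$, and $h_\varepsilon$ converges uniformly.

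Dropping the last term of (6) and applying Fatou's lemma gives (9). This inequality also shows that $B_1^Th_0\in L^2$.

Finally, $z^TP_\varepsilon z$ does not increase along $\dot z=A_\varepsilon z$. So for $f_0\in\ker P_0$,

$$|f_0^T\psi(t)|^2\le(f_0^TP_\varepsilon f_0)(z_0^TP_\varepsilon z_0)\to0.$$

The limit kernel in (5) therefore vanishes on $\ker P_0$. ∎

Inequality (9) makes $u_1^*$ the natural candidate for the regular part of an optimal feedback. We define the *frozen control* by

$$\hat u_\varepsilon(z,t)=\mathrm{col}\big(u_1^*(z,t),\,u^*_{\varepsilon,2}(z,t)\big). \tag{10}$$

In [4] the singular block is also truncated to its leading term. We keep it exact, since in our generality that truncation alone can destroy stability (see Section 6.1).

### 2.4 Objectives of the paper

We aim:

(I) to characterize the systems for which the controls (10) are minimizing for all $z_0$ and $f$;

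(II) to express this characterization by explicit thresholds;

(III) to decide whether a minimizing sequence with a fixed regular block always exists.

## 3 Transformation of the Problem

### 3.1 An equivalent output

The construction in this subsection, like Lemma 4(a) below, is standard in singular control; compare [14].

By (3), the matrix $\varepsilon^{-2}P_\varepsilon B_2B_2^TP_\varepsilon\ge0$ has a limit. Hence $B_2^TP_0=0$ and

$$P_0A+A^TP_0-P_0B_1B_1^TP_0+C^TC=C_0^TC_0 \tag{11}$$

for a $p\times n$ matrix $C_0$ of full row rank. If $p=0$, the corresponding blocks below are empty.

Put $A_0=A-B_1B_1^TP_0$ and $\Delta=P_\varepsilon-P_0$. Then $\Delta\to0$, and

$$A_\varepsilon=A_0-S_\varepsilon\Delta,\qquad \Delta A_\varepsilon+A_0^T\Delta+C_0^TC_0=0. \tag{12}$$

Introduce

$$v=u_1+B_1^TP_0z,\qquad y=\mathrm{col}(C_0z,v),\qquad E=\mathrm{col}(O_{p\times q},I_q).$$

Thus $Az+Bu=A_0z+B_1v+B_2u_2$ and $v=E^Ty$. By (11), all complex vectors $z,u$ satisfy

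$$|\xi|^2=|y|^2-2\,\mathrm{Re}\,z^HP_0(Az+Bu). \tag{13}$$

Integration along an admissible pair gives

$$J(u)=z_0^TP_0z_0+\|y\|^2\qquad\text{if }P_0f=0. \tag{14}$$

**Lemma 3.** *There is a function $y^\circ\in L^2$, depending on $f$ but not on $z_0$, such that every admissible pair satisfies*

$$J(u)-J^*=\|C_0z-y^\circ\|^2+\|u_1-u_1^*(z,\cdot)\|^2. \tag{15}$$

**Proof.** Formula (14), applied to the difference of two admissible pairs, gives $\|\xi-\xi'\|=\|y-y'\|$. By (7), the outputs $y$ generated by $u^*_\varepsilon$ converge to some $y^*$, and $J(u)-J^*=\|y-y^*\|^2$ for all admissible pairs. The limit $y^*$ is linear in $(z_0,f)$, and it vanishes for $f=0$ by (14). Its lower block is $-B_1^Th_0$, by (9) applied to $u_\varepsilon^*$. Take $y^\circ$ to be its upper block. ∎

### 3.2 Zeros on the imaginary axis

Consider the pencils

$$\mathcal R(s)=\begin{pmatrix}A-sI&B_2\\ C&0\end{pmatrix},\qquad \Pi(s)=\begin{pmatrix}A_0-sI&B_2\\ C_0&0\end{pmatrix}.$$

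Let $\Omega$ be the finite set of real $\omega$ for which the rank of $\mathcal R(i\omega)$ is below the normal rank of $\mathcal R$. The points $i\omega$, $\omega\in\Omega$, are the imaginary invariant zeros of the singular channel. The *orders* of such a zero are the positive exponents of $s-i\omega$ in the Smith form of $\mathcal R$, that is, the lengths of its Jordan chains.

Call $(w,\eta)$ a *null pair at $\lambda$* if $(w^H,\eta^H)\Pi(\lambda)=0$. With $e=\mathrm{col}(\eta,-B_1^Tw)$, it satisfies

$$w^H(Az+Bu)=\lambda w^Hz-e^Hy\qquad\text{for all }z,u. \tag{16}$$

Conversely, comparing the coefficients of $z$, $v$, $u_2$ shows that any $w,e$ satisfying (16) arise in this way. Let $\mathcal N_\omega\subset\mathbb C^{p+q}$ be the space of the vectors $e$ obtained for $\lambda=i\omega$. A nonzero null pair at $i\omega$ has $w\ne0$ because $C_0$ has full row rank, and $e\ne0$ by (A1).

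**Lemma 4.** *(a) The matrix $\Pi(\lambda)$ has full row rank for $\mathrm{Re}\,\lambda>0$.*

*(b) Let $N$ be a real $q\times p$ matrix. The pair $(A_0+B_1NC_0,B_2)$ is stabilizable if and only if $(I_p,N^T)$ is injective on $\mathcal N_\omega$ for every real $\omega$.*

**Proof.** (a) For a null pair at $\lambda$ and $f=0$, (16) gives $w^Hz_0=\int_0^\infty\exp(-\lambda t)\,e^Hy\,dt$. By (14), $\|y\|$ can be made arbitrarily small for every $z_0$. Hence $w=0$, and then $\eta=0$.

(b) The relations $w^H(A_0+B_1NC_0-\lambda I)=0$ and $w^HB_2=0$ say that $(w,N^TB_1^Tw)$ is a null pair at $\lambda$. These are precisely the null pairs with $(I_p,N^T)e=0$. Now use (a) and the Hautus test. ∎

Let $G_k(s)=C_0(sI-A_0)^{-1}B_k$, $k=1,2$. By Lemma 4(a), $G_2$ has normal rank $p$. We can therefore define

$$\Gamma=(I_p,-G_1),\qquad W=\Gamma^\sim(G_2G_2^\sim)^{-1}\Gamma, \tag{17}$$

with $W=0$ if $p=0$.

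Let $\mathcal B(\nu)=\{(z,u):i\nu z=Az+Bu\}$. For all but finitely many real $\nu$, given vectors $y$ and $u_2$ come from an element of $\mathcal B(\nu)$ exactly when $\Gamma(i\nu)y=G_2(i\nu)u_2$, and every $y$ occurs. For these $\nu$,

$$y^HW(i\nu)y=\min\{|u_2|^2:\ (z,u)\in\mathcal B(\nu)\text{ has output }y\}. \tag{18}$$

By Rellich's theorem [10, Section II.6], a Hermitian matrix analytic in a real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis. Fix a real $\omega$, and apply this theorem to $W(i\nu)$ multiplied by a large even power of $\nu-\omega$. Near $i\omega$ we obtain

$$W(s)=U(s)\,\mathrm{diag}\big(\lambda_j(s)\big)\,U(s)^{-1},$$

where $U$ is analytic, and unitary on the imaginary axis.

The meromorphic functions $\lambda_j$ are nonnegative on the axis. Those with a pole at $i\omega$, numbered $j=1,\dots,\ell$, therefore have the form

$$\lambda_j(i\nu)=\Big(\frac{\kappa_j}{\nu-\omega}\Big)^{2m_j}\big(1+O(\nu-\omega)\big),\qquad\kappa_j>0,\quad m_j\ge1. \tag{19}$$

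For $j>\ell$ we put $m_j=0$. Let $e_j$ be the columns of $U(i\omega)$, and let $a_j=E^Te_j$. All these quantities depend on $\omega$.

**Lemma 5.** *The matrix $W$ has a pole at $i\omega$ exactly when $\omega\in\Omega$, and then $m_1,\dots,m_\ell$ are the orders of this zero. For every real $\omega$, the vectors $e_1,\dots,e_\ell$ form a basis of $\mathcal N_\omega$, and $\ell\le p$.*

**Proof.** Parametrize $\mathcal B(\nu)$ by $z=(i\nu I-A-BF)^{-1}Ba$ and $u=Fz+a$, with $a\in\mathbb C^r$. Then $\xi=M(i\nu)a$ and $y=M_0(i\nu)a$ for stable rational matrices $M$ and $M_0$. By (13), $M^HM=M_0^HM_0$ on the axis.

By (A2), the form $|y|^2+|u_2|^2=|\xi|^2+|u_2|^2$ is positive definite in $a$, uniformly for $\nu$ near $\omega$. Also, $\min\{|a|^2:M_0a=y\}=y^H(M_0M_0^H)^{-1}y$. Thus (18) gives, for $\nu\ne\omega$ near $\omega$ and a constant $c>0$,

$$c^{-1}M_0M_0^H\le(I+W)^{-1}\le cM_0M_0^H. \tag{20}$$

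So the nonzero singular values of $M(i\nu)$ vanish at $\omega$ with the exponents $m_j$. These are therefore the local Smith exponents of $M$. The pencil

$$\begin{pmatrix}A-sI&B_1&B_2\\ C&0&0\\ 0&I_q&0\end{pmatrix}$$

is equivalent near $i\omega$ both to $\mathrm{diag}(I_n,M)$ and to $\mathrm{diag}(\mathcal R,I_q)$. This proves the first assertion.

Letting $\nu\to\omega$ in (20) shows that $e_1,\dots,e_\ell$ span $\ker M_0(i\omega)^H$. A vector $e$ lies in this kernel exactly when $e^Hy$ vanishes on $\mathcal B(\omega)$. This means that (16) holds with $\lambda=i\omega$ and some $w$. Finally, $\ell\le p$ because $W$ has rank at most $p$. ∎

For $\omega\in\Omega$ define

$$\chi(\omega)=\sup\Big\{\frac{|B_1^Tw|^2}{|\eta|^2}:\ (w,\eta)\ne0\text{ is a null pair at }i\omega\Big\}\in[0,\infty].$$

By (16), the mode $w^Hz$ can be steered in two ways: by the regular input $v$, and by the output $C_0z$. The number $\chi(\omega)$ compares their strengths. Lemma 5 gives

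$$\Big|\sum_{j=1}^{\ell}a_ja_j^H\Big|=\max_{0\ne e\in\mathcal N_\omega}\frac{|E^Te|^2}{|e|^2}=\frac{\chi(\omega)}{1+\chi(\omega)}, \tag{21}$$

where the right-hand side is read as $1$ if $\chi(\omega)=\infty$.

## 4 Asymptotic Analysis of the Regular Loop

### 4.1 Three exact relations

Add an external signal to the regular block of the optimal feedback (4). The transfer matrices from this signal to $y$ and to $v$ are

$$Y_\varepsilon(s)=E+\begin{pmatrix}C_0\\-B_1^T\Delta\end{pmatrix}(sI-A_\varepsilon)^{-1}B_1,\qquad\Sigma_\varepsilon(s)=E^TY_\varepsilon(s).$$

The closed-loop matrix of the frozen control is

$$\hat A_\varepsilon=A_\varepsilon+B_1B_1^T\Delta=A_0-\varepsilon^{-2}B_2B_2^T\Delta.$$

Consequently,

$$\det(sI-\hat A_\varepsilon)=\det(sI-A_\varepsilon)\det\Sigma_\varepsilon(s). \tag{22}$$

**Lemma 6.** *There is a rational matrix $V$, independent of $\varepsilon$, such that*

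$$(I+\varepsilon^2W)Y_\varepsilon=E+V\Delta B_1. \tag{23}$$

*On the imaginary axis, away from the poles of $W$,*

$$Y_\varepsilon^H(I+\varepsilon^2W)Y_\varepsilon\le I. \tag{24}$$

*Moreover, $Y_\varepsilon-E\to0$ in the Hardy space $H^2$ of the right half-plane.*

**Proof.** For $d\in\mathbb C^q$ put

$$z=(sI-A_\varepsilon)^{-1}B_1d,\qquad v=d-B_1^T\Delta z,\qquad u_2=-\varepsilon^{-2}B_2^T\Delta z.$$

Then $sz=A_0z+B_1v+B_2u_2$ and $y=Y_\varepsilon d$. By (12), $(sI+A_0^T)\Delta z=\Delta B_1d-C_0^TC_0z$. With $L_k=B_k^T(sI+A_0^T)^{-1}$, this gives $B_k^T\Delta z=G_k^\sim C_0z+L_k\Delta B_1d$. Hence

$$y-Ed=\Gamma^\sim C_0z-EL_1\Delta B_1d,$$

$$\varepsilon^2\Gamma y=\varepsilon^2G_2u_2=-G_2G_2^\sim C_0z-G_2L_2\Delta B_1d.$$

Eliminating $C_0z$ proves (23), with $V=-EL_1-\Gamma^\sim(G_2G_2^\sim)^{-1}G_2L_2$.

Next, (12) can be written as

$$\Delta A_\varepsilon+A_\varepsilon^T\Delta+C_0^TC_0+\Delta S_\varepsilon\Delta=0.$$

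For imaginary $s$, multiplication by $z^H$ and $z$ gives $|y|^2+\varepsilon^2|u_2|^2=|d|^2$, which is Kalman's return difference identity [9]. Together with (18), it proves (24). The same Lyapunov equation bounds the squared $H^2$ norm of $Y_\varepsilon-E$ by $\mathrm{tr}(B_1^T\Delta B_1)\to0$. ∎

### 4.2 A uniform asymptotic formula

Let $b_m$ be the Butterworth polynomial of degree $m$, that is, the monic Hurwitz polynomial with $b_m(\sigma)b_m(-\sigma)=1+(-\sigma^2)^m$. It satisfies $b_m(\sigma)=\sigma^mb_m(1/\sigma)$. Put

$$\varphi_m(\sigma)=1-\frac{\sigma^m}{b_m(\sigma)}=1-\frac1{b_m(1/\sigma)},$$

so that $\varphi_m(0)=1$ and $\varphi_m(\infty)=0$.

**Lemma 7.** *As $\varepsilon\to0$, uniformly in $\mathrm{Re}\,s\ge0$,*

$$Y_\varepsilon(s)=E-\sum_{\omega\in\Omega}\ \sum_{j=1}^{\ell}\varphi_{m_j}\Big(\frac{s-i\omega}{\kappa_j\varepsilon^{1/m_j}}\Big)e_ja_j^H+o(1). \tag{25}$$

Appendix A contains the proof.

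Let $m$ be an order of the zero $i\omega$. By (25), locally uniformly for $\mathrm{Re}\,\sigma\ge0$, $\sigma\ne0$, the matrix $Y_\varepsilon(i\omega+\varepsilon^{1/m}\sigma)$ tends to

$$Y_{\omega,m}(\sigma)=E-\sum_{m_j>m}e_ja_j^H-\sum_{m_j=m}\varphi_m(\sigma/\kappa_j)\,e_ja_j^H. \tag{26}$$

The lower block of this limit is

$$\Sigma_{\omega,m}(\sigma)=I_q-\sum_{m_j>m}a_ja_j^H-\sum_{m_j=m}\varphi_m(\sigma/\kappa_j)\,a_ja_j^H. \tag{27}$$

## 5 Main Results

The criterion is the following condition.

**(H)** For every $\omega\in\Omega$ and every order $m$ of the zero $i\omega$, the rational function $\det\Sigma_{\omega,m}(\sigma)$ does not vanish for $\mathrm{Re}\,\sigma\ge0$.

**Theorem 8.** *Assume (A1), (A2), and let $\varepsilon_k\to0$ be any positive sequence. The following statements are equivalent.*

*(i) The sequence $\{\hat u_{\varepsilon_k}\}$ is minimizing for every $z_0\in\mathbb R^n$ and every $f\in L^2$.*

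*(ii) Condition (H) holds.*

*(iii) There are $\varepsilon_0,K>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the matrix $\hat A_\varepsilon$ is Hurwitz and*

$$0\le J(\hat u_\varepsilon)-J^*\le K(J_\varepsilon^*-J^*)\qquad\text{for all }z_0\in\mathbb R^n,\ f\in L^2.$$

**Proof.** Statement (iii) implies (i), since $J^*_\varepsilon\to J^*$.

*(ii) implies (iii).* Consider any sequence of pairs $(\varepsilon,s)$ with $\varepsilon\to0$ and $\mathrm{Re}\,s\ge0$. Pass to a subsequence along which each of the finitely many quotients $(s-i\omega)/\varepsilon^{1/m}$ converges on the Riemann sphere.

If all the limits are infinite, (25) gives $\Sigma_\varepsilon(s)\to I$. Otherwise finite limits occur for exactly one $\omega$. Let $m$ be the least order with a finite limit $\sigma$. The limits for the larger orders are zero, so $\Sigma_\varepsilon(s)\to\Sigma_{\omega,m}(\sigma)$.

In both cases the limit is invertible. Hence there is $K_0$ such that $|\Sigma_\varepsilon(s)^{-1}|\le K_0$ for $\mathrm{Re}\,s\ge0$ and all small $\varepsilon$. By (22), $\hat A_\varepsilon$ is Hurwitz, and so $\hat u_\varepsilon$ is admissible.

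Let $\hat z$ and $z$ be the trajectories generated by $\hat u_\varepsilon$ and $u^*_\varepsilon$. Put

$$d=u_1^*(\hat z,\cdot)-u^*_{\varepsilon,1}(\hat z,\cdot),\qquad d_0=u_1^*(z,\cdot)-u^*_{\varepsilon,1}(z,\cdot).$$

The difference $x=\hat z-z$ satisfies $\dot x=A_\varepsilon x+B_1d$ and $x(0)=0$, while $d-B_1^T\Delta x=d_0$. Thus $d_0$ is the output of the filter $\Sigma_\varepsilon$ with input $d$, and $\|d\|\le K_0\|d_0\|$. By (9), $\|d_0\|^2\le J^*_\varepsilon-J^*$. By (6),

$$J(\hat u_\varepsilon)\le J_\varepsilon(\hat u_\varepsilon)=J_\varepsilon^*+\|d\|^2.$$

This proves (iii) with $K=1+K_0^2$.

*(i) implies (ii).* Taking $f=0$ and letting $z_0$ run through a basis, we see that $\hat A_{\varepsilon_k}$ is Hurwitz for all large $k$. Hence $(A_0,B_2)$ is stabilizable. Lemma 4(b) with $N=0$ gives $\chi(\omega)<\infty$ for all $\omega\in\Omega$. By (21), every $\Sigma_{\omega,m}(0)$ is then positive definite.

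Suppose that $\det\Sigma_{\omega,m}(\sigma_0)=0$ with $\mathrm{Re}\,\sigma_0>0$. By Hurwitz's theorem on zeros of uniform limits and by (22), $\hat A_\varepsilon$ has an eigenvalue

$$i\omega+\varepsilon^{1/m}\big(\sigma_0+o(1)\big), \tag{28}$$

which is a contradiction. A nonzero imaginary root $\sigma_0$ is excluded in Appendix B. There we show that it would make the costs unbounded for some disturbance. ∎

**Corollary 9.** *Assume (A1), (A2). If the singular channel has no invariant zero on the imaginary axis, then the frozen controls are minimizing for all $z_0$ and all $f\in L^2$.*

The assumptions of [4] imply those of this corollary. The corollary puts no restriction on $CB_2$, on the zeros in the open right half-plane, or on the rate of decay of $f$.

We now make (H) explicit. As $\nu$ runs from $0$ to $\infty$, the argument of $b_m(i\nu)$ increases from $0$ to $m\pi/2$. For $m\ge3$, let $\nu_m$ be the point where it equals $\pi$. Define

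$$\chi_1=\chi_2=\infty,\qquad\chi_m=-b_m(i\nu_m)=\sqrt{1+\nu_m^{2m}}\quad(m\ge3).$$

For instance, $\nu_3=\sqrt2$ and $\nu_4=1$, and

$$\chi_3=3,\qquad\chi_4=\sqrt2,\qquad\chi_5\approx1.09.$$

**Lemma 10.** *For every $m\ge3$ there is a real number $\beta$ such that*

$$-\mathrm{Re}\frac1{b_m(i\nu)}+\beta\,\mathrm{Im}\frac1{b_m(i\nu)}\le\frac1{\chi_m}\qquad\text{for all }\nu\ge0.$$

*Also, $\chi_m\to1$ as $m\to\infty$.*

Appendix C contains the proof.

**Theorem 11.** *Assume (A1), (A2). Condition (H) holds if*

$$\chi(\omega)<\chi_m\quad\text{for every }\omega\in\Omega\text{ and every order }m\text{ of the zero }i\omega. \tag{29}$$

*If each imaginary zero has either a single Jordan chain or only chains of length at most two, then (29) is also necessary for (H).*

**Proof.** *Sufficiency.* Fix $\omega$ and $m$, and write $\chi=\chi(\omega)$. For $0\le\tau\le1$ put $\Sigma^\tau=I-\tau(I-\Sigma_{\omega,m})$. We claim that $\Sigma^\tau$ is invertible on the imaginary axis and at infinity. The argument principle then shows that $\det\Sigma^1$, like $\det\Sigma^0=1$, has no zero in the right half-plane.

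Suppose that $\Sigma^\tau(\sigma)d=0$ at such a point $\sigma$, with $|d|=1$. Put $t_j=\tau|a_j^Hd|^2$ and $t=\sum_{m_j\ge m}t_j$. By (21), $t\le\chi/(1+\chi)<1$. The equality $d^H\Sigma^\tau(\sigma)d=0$ reads

$$1-t+\sum_{m_j=m}\frac{t_j}{b_m(\kappa_j/\sigma)}=0. \tag{30}$$

This is impossible for $\sigma=0$ and $\sigma=\infty$, where the sum is nonnegative. In the other cases we may assume, conjugating (30) if necessary, that $\kappa_j/\sigma$ lies on the positive imaginary axis for all $j$.

If $m\le2$, each number $1/b_m(\kappa_j/\sigma)$ has negative imaginary part. All $t_j$ in the sum must then vanish, and (30) contradicts $t<1$.

If $m\ge3$, apply the functional $-\mathrm{Re}+\beta\,\mathrm{Im}$ to (30). Lemma 10 gives $1-t\le t/\chi_m$. Hence $\chi_m\le t/(1-t)\le\chi$, contrary to (29).

*Necessity.* Apply (H) at $\sigma=0$ with the least order $m$. By (21), it gives $\chi<\infty$. This settles the zeros whose orders are at most two.

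If $\ell=1$ and $m\ge3$, then

$$\det\Sigma_{\omega,m}(\sigma)=\frac{b_m(x)+\chi}{(1+\chi)\,b_m(x)},\qquad x=\kappa_1/\sigma. \tag{31}$$

So the polynomial $b_m+\chi$ is Hurwitz, and the argument of $b_m(i\nu)+\chi$ increases strictly from zero. At the first positive $\nu$ where this number is real, it must be negative. That point is $\nu_m$, and the value there is $\chi-\chi_m$. ∎

**Remark 12.** Formula (31) says that freezing multiplies the gain of a slow Butterworth loop by $1/(1+\chi)$. The discarded gain tends to zero, but it supplies a fixed fraction of the feedback that stabilizes the slow modes. Since $\chi_m>1$, the condition $\chi(\omega)\le1$ for all $\omega\in\Omega$ is sufficient whatever the orders. It corresponds to the classical gain margin $1/2$ of [13].

For objective (III) we use a known fact about perfect regulation; compare [1]. A short proof is included.

**Lemma 13.** *Let $(A',B')$ be stabilizable, and let $\begin{pmatrix}A'-sI&B'\\ C'&0\end{pmatrix}$ have full row rank for $\mathrm{Re}\,s>0$. Fix $z_0$ and $f\in L^2$. Then the outputs $C'z$ of the square integrable pairs $(z,u)$ with $\dot z=A'z+B'u+f$, $z(0)=z_0$, are dense in $L^2$.*

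**Proof.** After a preliminary feedback we may assume that $A'$ is Hurwitz. The transfer matrix is then $T/\delta$, where $\delta$ is a Hurwitz polynomial and the polynomial matrix $T$ has full row rank for $\mathrm{Re}\,s>0$. By the Smith form, $TX=\gamma I$ for a polynomial matrix $X$ and a polynomial $\gamma$ without zeros in $\mathrm{Re}\,s>0$. For a large integer $l$, the range of $T/\delta$ on $H^2$ thus contains $\gamma\delta^{-1}(s+1)^{-l}H^2$. The scalar factor is an outer function, so this space is dense by Beurling's theorem [2, Chapter II]. ∎

For a real $q\times p$ matrix $N$, consider the regular feedback

$$u_1^N(z,t)=u_1^*(z,t)+N\big(C_0z-y^\circ(t)\big).$$

We say that it *can be completed* if, for every $f\in L^2$, there are feedbacks $u_{2,k}(z,t)$ such that the sequence $\mathrm{col}(u_1^N,u_{2,k})$ is minimizing for every $z_0$.

**Theorem 14.** *Assume (A1), (A2). The feedback $u_1^N$ can be completed if and only if $(A_0+B_1NC_0,B_2)$ is stabilizable. This holds for all $N$ outside a proper algebraic subset, and hence for some arbitrarily small $N$. The limit feedback $u_1^*$ itself can be completed if and only if $\chi(\omega)<\infty$ for all $\omega\in\Omega$.*

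**Proof.** Substituting $u_1^N$ in (1) gives $\dot z=A_Nz+B_2u_2+f_N$, where $A_N=A_0+B_1NC_0$ and $f_N\in L^2$. For $f=0$ we have $f_N=0$, so stabilizability is necessary.

Suppose that $(A_N,B_2)$ is stabilizable. By (15),

$$J(u)-J^*=\|C_0z-y^\circ\|^2+\|N(C_0z-y^\circ)\|^2. \tag{32}$$

The system pencil of $(A_N,B_2,C_0)$ is obtained from $\Pi$ by a row operation. By Lemmas 4(a) and 13, the infimum of (32) over $u_2$ is zero.

The pair $(C_0,A_N)$ has no unobservable imaginary eigenvalue. Indeed, let $C_0z=0$ and $A_Nz=i\nu z$. With $v=0$ and $u_2=0$ we get an element of $\mathcal B(\nu)$ with $y=0$. Then $\xi=0$ by (13), and $z=0$ by (A2).

Adding $\varepsilon_k^2\|u_2\|^2$ to (32) therefore gives a regular tracking problem. Its optimal control is an affine feedback independent of $z_0$. As in Section 2.2, these feedbacks form a minimizing sequence when $\varepsilon_k\to0$.

To prove genericity, fix $\omega\in\Omega$. Since $\ell\le p$, the $q$-dimensional subspaces of $\mathbb C^{p+q}$ that meet $\mathcal N_\omega$ trivially form a nonempty open set. The kernels of $(I_p,N^T)$, with complex $N$, are dense among all $q$-dimensional subspaces. So some minor of order $\ell$ of $(I_p,N^T)(e_1,\dots,e_\ell)$ is a nonzero polynomial in $N$. Its real zeros form a proper algebraic subset. Now apply Lemma 4(b) and the finiteness of $\Omega$.

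The last assertion is Lemma 4(b) with $N=0$. ∎

## 6 Examples

### 6.1 A vanishing gain that cannot be deleted

For a weight $g>0$, consider

$$\dot z_1=z_2,\qquad\dot z_2=z_3,\qquad\dot z_3=z_4+u_1,\qquad\dot z_4=z_1+u_2,$$

$$J=\int_0^\infty(z_4^2+gu_1^2)\,dt,$$

with an arbitrary $f\in L^2$ added to the right-hand side. After normalization, $B_1=\mathrm{col}(0,0,g^{-1/2},0)$. The system is observable, and it is controllable by $u_2$ alone. Of the assumptions on the matrices in [4], only the detectability of the reduced problem fails.

We have $\det\mathcal R(s)=\pm s^3$. Lemma 13, used with $u_1=0$, gives $J^*=0$ and $P_0=0$. Hence $A_0=A$, $C_0=C$ and $u_1^*\equiv0$. Freezing simply switches off an actuator whose gain and energy both tend to zero.

The null pairs at $0$ are the multiples of $w=\mathrm{col}(0,0,1,0)$, $\eta=-1$. So $\ell=1$, $m_1=3$ and $\chi(0)=1/g$. By Theorems 8 and 11, **the frozen controls are minimizing for all data if and only if $g>1/3$.**

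Here $G_1=g^{-1/2}/(s^4-1)$ and $G_2=s^3/(s^4-1)$, so $\kappa_1^6=1+1/g$. For $g=1/14$,

$$b_3(x)+\chi=x^3+2x^2+2x+15=(x+3)(x^2-x+5).$$

By (28) and (31), the frozen loop has the unstable eigenvalues

$$(15\varepsilon^2)^{1/6}\Big(\frac{1\pm i\sqrt{19}}{10}+o(1)\Big).$$

By Theorem 14, the feedback $u_1\equiv0$ can still be completed for every $g$. In contrast, truncating the singular block to its leading term $-z_4/\varepsilon$ never works with $u_1\equiv0$. It gives the characteristic polynomial $s^4+s^3/\varepsilon-1$, which has a positive root.

Weakly damped zeros show the same effect on long ranges of $\varepsilon$. Add $-\rho z_j$ to the $j$th equation for $j=1,2,3$, with $\rho>0$. The zero moves to $-\rho$, the matrices satisfy all assumptions of [4], and still $P_0=0$. The stabilizing solution of (3) is continuous in $(\rho,\varepsilon)$ for $\rho\ge0$, $\varepsilon>0$. So for $g=1/14$ there is $\varepsilon''>0$ with the following property: for every $\varepsilon'\in(0,\varepsilon'')$, the frozen loop is unstable for all $\varepsilon\in[\varepsilon',\varepsilon'']$ once $\rho$ is small enough.

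### 6.2 A limit feedback that cannot be completed

Consider

$$\dot z_1=u_1,\qquad\dot z_2=-z_2+u_2,\qquad J=\int_0^\infty\big((z_1+z_2)^2+u_1^2\big)\,dt.$$

Assumptions (A1), (A2) hold, and $\det\mathcal R(s)=s$. With $u_1=N(z_1+z_2)$ and $N\ne0$, the system is controllable by $u_2$. Lemma 13 then gives $P_0=0$, so $u_1^*\equiv0$.

The null pair $w=\mathrm{col}(1,0)$, $\eta=0$ shows that $\chi(0)=\infty$. Indeed, under the limit feedback $z_1$ stays constant whatever $u_2$ does. Thus $u_1=N(z_1+z_2)$ can be completed for every $N$ except $N=0$, which is the value selected by the regularization.

## 7 Concluding Remarks

**CRI.** Under (A1), (A2), the regular block of the regularized feedback converges, and all minimizing sequences follow its limit in the sense of (9). Only invariant zeros on the imaginary axis can prevent the use of this limit as a fixed feedback.

**CRII.** Suppose that there is one imaginary zero, up to conjugation, with a single chain of length $m$. For $\chi<\chi_m$, the limit can be substituted directly. For $\chi_m\le\chi<\infty$, it can be used for all data only after the singular block is redesigned. For $\chi=\infty$, it must itself be perturbed.

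**CRIII.** For a zero with several chains, one of them of length at least three, (29) is proved only to be sufficient. The exact test in that case is (H).

**CRIV.** If (H) fails only through nonzero imaginary roots, our proof of necessity uses the whole class of $L^2$ disturbances. We do not decide this boundary case for the narrower class of exponentially decaying disturbances. Every other failure of (H) is already visible for $f=0$.

## 8 Appendix A: Proof of Lemma 7

### 8.1 Auxiliary results

For each $\omega\in\Omega$ and each order $m$ of $i\omega$, choose a closed disc $K_{\omega,m}$ in the open left half-plane. Its interior should contain the roots of all the polynomials $b_m(\sigma/\kappa_j)$ with $m_j=m$.

**Proposition 15.** *There is $\alpha>0$ such that, for all small $\varepsilon$, each pole of $Y_\varepsilon$ lies either in the half-plane $\mathrm{Re}\,s\le-\alpha$ or in one of the discs $i\omega+\varepsilon^{1/m}K_{\omega,m}$.*

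**Proof.** Otherwise there are $\varepsilon_k\to0$ and poles $s_k$ outside these discs, with $\mathrm{Re}\,s_k<0$ and $\mathrm{Re}\,s_k\to0$. For large $k$, the point $s_k$ is not a pole of $V$ or $W$. By (23), $-\varepsilon_k^{-2}$ is an eigenvalue of $W(s_k)$. Along a subsequence, $s_k$ therefore tends either to infinity or to a point $i\omega$ with $\omega\in\Omega$.

In the first case, apply Rellich's theorem in the variable $1/\nu$. Each unbounded eigenvalue of $W$ has the form $c(-s^2)^l(1+O(1/s))$ with $c>0$, since it is nonnegative on the axis. Its argument tends to zero along $s_k$, so it cannot be negative.

In the second case, along a further subsequence, $1+\varepsilon_k^2\lambda_j(s_k)=0$ for a fixed $j\le\ell$. Write $m=m_j$ and $s_k=i\omega+\kappa_j\varepsilon_k^{1/m}\sigma_k$. By (19), $1+(-\sigma_k^2)^m\to0$. As $\mathrm{Re}\,\sigma_k<0$, the points $\sigma_k$ approach the roots of $b_m$. So $s_k$ eventually lies in one of the discs, a contradiction. ∎

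For small $\varepsilon$, the regions in Proposition 15 are disjoint. Grouping the partial fractions of $Y_\varepsilon$ by region gives

$$Y_\varepsilon(s)=E+Q_\varepsilon(s)+\sum_{\omega,m}R^\varepsilon_{\omega,m}\Big(\frac{s-i\omega}{\varepsilon^{1/m}}\Big). \tag{33}$$

The matrices $Q_\varepsilon$ and $R^\varepsilon_{\omega,m}$ are strictly proper, with common denominators of degree at most $n$. Their poles lie in $\mathrm{Re}\,s\le-\alpha$ and in $K_{\omega,m}$, respectively.

**Proposition 16.** *For $\mathrm{Re}\,\sigma\ge0$ and small $\varepsilon$, we have $|R^\varepsilon_{\omega,m}(\sigma)|\le c/(1+|\sigma|)$, with $c$ independent of $\varepsilon$. Moreover, $Q_\varepsilon\to0$ uniformly in $\mathrm{Re}\,s\ge-\alpha/2$.*

**Proof.** By (24), $|Y_\varepsilon|\le1$ on the axis. Let $s_l$ be the roots of the least common denominator of $Y_\varepsilon$. Apply the maximum principle in the left half-plane to $Y_\varepsilon(s)\prod_l(s-s_l)/(s+\bar s_l)$. It gives

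$$|Y_\varepsilon(s)|\le\prod_l\Big(1+\frac{2|\mathrm{Re}\,s|}{|s-s_l|}\Big),\qquad\mathrm{Re}\,s<0.$$

This estimate is invariant under the substitution $s=i\omega+\varepsilon^{1/m}\sigma$. In the variable $\sigma$, the poles outside $K_{\omega,m}$ tend to $0$ or to $\infty$. Hence $Y_\varepsilon(i\omega+\varepsilon^{1/m}\sigma)$ is uniformly bounded on a fixed circle that surrounds $K_{\omega,m}$ within the open left half-plane. The matrix $R^\varepsilon_{\omega,m}$ is the Cauchy integral of this function over the circle, which proves the first assertion.

It follows that each term of the sum in (33) has $H^2$ norm $O(\varepsilon^{1/(2m)})$. By Lemma 6, $Q_\varepsilon\to0$ in $H^2$.

Now let $s_l$ run over the poles of $Q_\varepsilon$ only. Its entries are linear combinations of the at most $n$ orthonormal Takenaka–Malmquist functions [7]

$$\frac{\sqrt{2|\mathrm{Re}\,s_l|}}{s-s_l}\prod_{k<l}\frac{s+\bar s_k}{s-s_k}.$$

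For $\mathrm{Re}\,s\ge-\alpha/2$ we have $|s-s_l|\ge|\mathrm{Re}\,s_l|/2$. So these functions are bounded there by a constant depending only on $n$ and $\alpha$. The coefficients tend to zero, and the second assertion follows. ∎

### 8.2 Main part of the proof

Take any sequence $\varepsilon\to0$. The monic denominators of the matrices $R^\varepsilon_{\omega,m}$ have bounded coefficients. By Proposition 16, so do their numerators. Pass to a subsequence along which all degrees are constant and all coefficients converge.

Then $R^\varepsilon_{\omega,m}$ tends to a strictly proper matrix $R_{\omega,m}$ with poles in $K_{\omega,m}$. The convergence is uniform outside any neighborhood of a finite subset of $K_{\omega,m}$. It suffices to prove that every such limit is

$$R_{\omega,m}(\sigma)=-\sum_{m_j=m}\varphi_m(\sigma/\kappa_j)\,e_ja_j^H. \tag{34}$$

Fix $\omega$ and $m$, and put $s=i\omega+\varepsilon^{1/m}\sigma$. Let $X_j^\varepsilon(\sigma)$ be the $j$th row of $U(s)^{-1}Y_\varepsilon(s)$, for $j=1,\dots,p+q$. By (33) and Proposition 16, locally uniformly off a finite set,

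$$X_j^\varepsilon(\sigma)\to X_j(\sigma)=e_j^H\Big(E+\sum_{m'>m}R_{\omega,m'}(0)+R_{\omega,m}(\sigma)\Big). \tag{35}$$

Lemma 6 gives two facts. By (24), $(1+\varepsilon^2\lambda_j)|X_j^\varepsilon|^2\le1$ for imaginary $\sigma\ne0$. By (23), $(1+\varepsilon^2\lambda_j)X_j^\varepsilon$ is holomorphic in a punctured disc $0<|\sigma|<c\varepsilon^{-1/m}$. If $m_j\le m$, this product converges off a finite set. By the maximum principle, its limit is then holomorphic in $\mathbb C\setminus\{0\}$.

*Case $m_j>m$.* Here $\varepsilon^2\lambda_j\to\infty$ for imaginary $\sigma\ne0$. Hence $X_j=0$, and so $e_j^HR_{\omega,m}=0$.

*Case $m_j<m$.* Here $\varepsilon^2\lambda_j\to0$, so $X_j$ has no pole in $K_{\omega,m}$. Again $e_j^HR_{\omega,m}=0$.

*Case $m_j=m$.* With $x=\sigma/\kappa_j$, (19) gives

$$1+\varepsilon^2\lambda_j\to\frac{b_m(x)b_m(-x)}{(-x^2)^m}.$$

Hence $b_m(x)X_j$ has no pole in the open left half-plane. It is therefore a polynomial of degree at most $m$. The inequality on the axis shows that it vanishes to order at least $m$ at zero. Thus

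$$X_j=X_j(\infty)\,\frac{x^m}{b_m(x)}.$$

The second case, applied to each $m'>m$, gives $e_j^HR_{\omega,m'}=0$. By (35), $X_j(\infty)=e_j^HE=a_j^H$. Therefore $e_j^HR_{\omega,m}=-\varphi_m(x)a_j^H$.

The three cases give (34), and the lemma follows. ∎

## 9 Appendix B: The Boundary Case of Theorem 8

### 9.1 Auxiliary results

For $f_0\in\mathbb C^n$ and real $\nu$, put $z^F=(i\nu I-A-BF)^{-1}f_0$ and $u^F=Fz^F$. Denote the corresponding outputs by $\xi^F(\nu)$ and $y^F(\nu)$.

Fix $\omega\in\Omega$, and let $w_j$ be the vector associated with $e_j$ in (16), for $j\le\ell$. Since $Az^F+Bu^F=i\nu z^F-f_0$, (16) gives

$$e_j^Hy^F(\omega)=w_j^Hf_0. \tag{36}$$

**Proposition 17.** *The functionals $f_0\mapsto w_j^Hf_0$, $j=1,\dots,\ell$, are linearly independent on the complex kernel of $P_0$.*

**Proof.** Let $(z,u)\in\mathcal B(\nu)$. Polarizing (13) for $(z,u)$ and $(z^F,u^F)$ gives

$$z^HP_0f_0=\xi^H\xi^F-y^Hy^F\qquad\text{for all }f_0\in\mathbb C^n.$$

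Since $|\xi|=|y|$, it follows that $|P_0z|\le c|y|$, with $c$ independent of $\nu$ near $\omega$.

If the functionals are dependent, then (16) holds with $\lambda=i\omega$ for some $e\ne0$ and $w=P_0x$. For $\nu\ne\omega$ near $\omega$, choose $(z,u)\in\mathcal B(\nu)$ with $y=e$. Then (16) gives

$$|e|^2=|\nu-\omega|\,|x^HP_0z|\le c\,|\nu-\omega|\,|x|\,|e|.$$

This is impossible as $\nu\to\omega$. ∎

### 9.2 Main part of the proof

Assume statement (i) of Theorem 8. We already know that $\hat A_{\varepsilon_k}$ is Hurwitz for large $k$, and that $\chi(\omega)<\infty$. Let $\theta\ne0$ be real. We must show that $\Sigma_{\omega,m}(i\theta)$ is invertible. Below, $\varepsilon=\varepsilon_k$ with $k$ large.

*A uniform bound.* Take $z_0=0$ and disturbances with values in $\ker P_0$. By Lemma 2, $h_0=0$, so the frozen control has $v=0$. The map from $f$ to the output $\hat y$ of the frozen loop is linear and bounded in $L^2$. By (14), $\|\hat y\|^2=J(\hat u_\varepsilon)$. Statement (i) and the Banach–Steinhaus theorem bound the norms of all these maps by one constant $c$.

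The same bound holds for the $L^2$ solutions of the closed-loop equations on the whole time axis. To see this, shift a compactly supported $f$ far to the right. The whole-axis solution then tends to zero at $t=0$ and in $L^2(-\infty,0]$. Consequently, the response to $f_0\exp(i\nu t)$, with $f_0$ in the complex kernel of $P_0$, has an amplitude satisfying

$$|\hat y|\le c|f_0|\qquad\text{for all real }\nu. \tag{37}$$

*The response of the optimal loop.* Let $\nu=\omega+\varepsilon^{1/m}\theta$, and let $z,u,y,h_\varepsilon$ now denote the amplitudes in the optimal loop (4). Put $\psi=\Delta z+h_\varepsilon$. From (4), (5), (12) and $P_\varepsilon f_0=\Delta f_0$ we obtain

$$(i\nu I+A_0^T)\psi=-C_0^TC_0z,\qquad v=-B_1^T\psi,\qquad\varepsilon^2u_2=-B_2^T\psi.$$

For $(z',u')\in\mathcal B(\nu)$, multiply $A_0z'+B_1v'+B_2u_2'-i\nu z'=0$ by $\psi^H$. The result is $y^Hy'+\varepsilon^2u_2^Hu_2'=0$.

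Also $(z-z^F,u-u^F)\in\mathcal B(\nu)$. Thus $(y,\varepsilon u_2)$ is the component of $(y^F,\varepsilon u_2^F)$ orthogonal to the space of all $(y',\varepsilon u_2')$. By (18), the point of that space nearest to $(y^F,0)$ has $y'=(I+\varepsilon^2W(i\nu))^{-1}y^F$. Hence

$$y=y^F-\big(I+\varepsilon^2W(i\nu)\big)^{-1}y^F+O(\varepsilon).$$

By (19) and (36),

$$y\to\sum_{m_j\ge m}c_j\,(w_j^Hf_0)\,e_j, \tag{38}$$

where $c_j=1$ for $m_j>m$, and $c_j=\big(1+(\theta/\kappa_j)^{2m}\big)^{-1}$ for $m_j=m$.

*Comparison of the two loops.* As in the proof of Theorem 8, the frozen loop is the optimal loop with an additional regular input. If $d$ is its amplitude, then

$$\hat y=y+Y_\varepsilon(i\nu)d,\qquad0=E^Ty+\Sigma_\varepsilon(i\nu)d. \tag{39}$$

The matrix $Y_{\omega,m}(i\theta)$ is injective. Indeed, by (26) and $\varphi_m(i\theta/\kappa_j)\ne1$, a vector $x$ in its kernel has $e_j^HEx=0$ whenever $m_j\le m$. Then $Ex\in\mathcal N_\omega$, and $\chi(\omega)<\infty$ forces $x=0$.

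By (37), (38) and the first relation in (39), the vectors $d$ remain bounded. Passing to a limit in the second relation gives

$$\sum_{m_j\ge m}c_j\,(w_j^Hf_0)\,a_j\in\mathrm{range}\,\Sigma_{\omega,m}(i\theta).$$

By Proposition 17, this range contains every $a_j$ with $m_j\ge m$. By (27), it then contains the range of $I-\Sigma_{\omega,m}(i\theta)$, and so it is all of $\mathbb C^q$. Thus $\Sigma_{\omega,m}(i\theta)$ is invertible. ∎

## 10 Appendix C: Proof of Lemma 10

Write $b_m(i\nu)=\varrho\exp(i\vartheta)$, where $\varrho^2=1+\nu^{2m}$ and $\vartheta(0)=0$. We first derive the classical formula for the group delay of a Butterworth filter.

As a polynomial in $\nu$, $b_m(i\nu)$ has the roots $x_k=\exp(i\phi_k)$, where $\phi_k=(2k-1)\pi/(2m)$ and $k=1,\dots,m$. Since $x_k^{2m}=-1$,

$$(1+\nu^{2m})\frac{d\vartheta}{d\nu}=\mathrm{Im}\sum_{k=1}^m\frac{1+\nu^{2m}}{\nu-x_k}=\sum_{j=1}^{2m}\nu^{j-1}\sum_{k=1}^m\sin(j\phi_k).$$

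The inner sum is zero for even $j$, and equals $1/\sin(j\pi/(2m))$ for odd $j$. Therefore

$$\frac{d\vartheta}{d\nu}=\frac{\sum_{l=0}^{m-1}\gamma_l\nu^{2l}}{1+\nu^{2m}},\qquad\gamma_l=\frac1{\sin\big((2l+1)\pi/(2m)\big)}>0. \tag{40}$$

It follows that

$$\frac{d\log\varrho}{d\vartheta}=\frac{m\,\nu^{2m-1}}{\sum_{l=0}^{m-1}\gamma_l\nu^{2l}},$$

which increases with $\nu$. So $\log\varrho$ is a convex function of $\vartheta$. Let $\beta>0$ be its slope at $\vartheta=\pi$, and put $x=\vartheta-\pi\ge-\pi$. Convexity gives $\varrho\ge\chi_m\exp(\beta x)$.

We also have $\cos x+\beta\sin x\le\exp(\beta x)$ for $x\ge-\pi$. For $x\ge0$, the left-hand side is at most $1+\beta x$. On $[-\pi,0]$, the function $\exp(-\beta x)(\cos x+\beta\sin x)$ has the derivative $-(1+\beta^2)\exp(-\beta x)\sin x\ge0$, and it equals $1$ at $x=0$. Consequently,

$$-\mathrm{Re}\frac1{b_m(i\nu)}+\beta\,\mathrm{Im}\frac1{b_m(i\nu)}=\frac{\cos x+\beta\sin x}{\varrho}\le\frac1{\chi_m}.$$

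Finally, (40) gives $d\vartheta/d\nu\ge\gamma_0/2\ge m/\pi$ on $[0,1]$. Hence $\nu_m\le\pi^2/m$ for $m\ge10$, and $\chi_m\to1$. ∎

## References

[1] Francis, B.A.: The optimal linear-quadratic time-invariant regulator with cheap control. IEEE Trans. Automat. Control 24, 616–621 (1979)

[2] Garnett, J.B.: Bounded Analytic Functions. Academic Press, New York (1981)

[3] Glizer, V.Y., Kelis, O.: Solution of a zero-sum linear quadratic differential game with singular control cost of minimizer. J. Control Decis. 2, 155–184 (2015)

[4] Glizer, V.Y., Kelis, O.: Singular infinite horizon quadratic control of linear systems with known disturbances: a regularization approach. arXiv:1603.01839 (2016)

[5] Glizer, V.Y., Kelis, O.: Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach. Birkhäuser, Cham (2022)

[6] Glizer, V.Y., Turetsky, V.: Asymptotic solution of a cheap control game with slow and fast state variables. arXiv:2604.25236 (2026)

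[7] Heuberger, P.S.C., Van den Hof, P.M.J., Wahlberg, B. (eds.): Modelling and Identification with Rational Orthogonal Basis Functions. Springer, London (2005)

[8] Hautus, M.L.J., Silverman, L.M.: System structure and singular control. Linear Algebra Appl. 50, 369–402 (1983)

[9] Kalman, R.E.: When is a linear control system optimal? J. Basic Eng. 86, 51–60 (1964)

[10] Kato, T.: Perturbation Theory for Linear Operators, 2nd ed. Springer, Berlin (1976)

[11] O'Reilly, J.: Partial cheap control of the time-invariant regulator. Internat. J. Control 37, 909–927 (1983)

[12] Saberi, A., Sannuti, P.: Cheap and singular controls for linear quadratic regulators. IEEE Trans. Automat. Control 32, 208–219 (1987)

[13] Safonov, M.G., Athans, M.: Gain and phase margin for multiloop LQG regulators. IEEE Trans. Automat. Control 22, 173–179 (1977)

[14] Schumacher, J.M.: The role of the dissipation matrix in singular optimal control. Systems Control Lett. 2, 262–266 (1983)

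[15] Shaked, U.: The asymptotic behavior of the root-loci of multivariable optimal regulators. IEEE Trans. Automat. Control 23, 425–430 (1978)

[16] Trentelman, H.L.: Families of linear-quadratic problems: continuity properties. IEEE Trans. Automat. Control 32, 323–329 (1987)

[17] Willems, J.C., Kitapçi, A., Silverman, L.M.: Singular optimal control: a geometric approach. SIAM J. Control Optim. 24, 323–337 (1986)

[18] Zhou, K., Doyle, J.C., Glover, K.: Robust and Optimal Control. Prentice Hall, Upper Saddle River, NJ (1996)
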